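# Existence and Boundedness of Kuhn-Tucker Multipliers for Upper Convexificators That Need Not Be Semiregular or Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multiobjective problems in $\mathbb R^n$ with inequality constraints and an arbitrary set constraint. For locally Lipschitz data, Li and Zhang characterized nonempty bounded multiplier sets at locally weak efficient solutions, assuming that all the upper convexificators are bounded and that at most one is not semiregular. We remove the first assumption, by means of a finite-step Mangasarian-Fromovitz qualification, and we relax the second. Each convexificator, and the cone approximating the constraint set, is assigned a defect in $[0,1]$. The characterization holds whenever the defects sum to less than one. It also holds for arbitrary upper convexificators if the data are self-similar with rationally independent frequencies. Both criteria are sharp. They follow from a synchronization condition which, for bounded convexificators, is necessary and sufficient for the multiplier rule to hold under all sublinear perturbations of the data.

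**Keywords** Upper convexificators · Constraint qualifications · Kuhn-Tucker multipliers · Logarithmic density · Nonsmooth multiobjective optimization

## 1 Introduction and Preliminaries

At a local solution of a smooth program, the Kuhn-Tucker multipliers form a nonempty bounded set exactly when the Mangasarian-Fromovitz qualification holds. This theorem of Gauvin (Ref. [1]) was extended to Lipschitz objectives and inequalities by Nguyen, Strodiot and Mifflin (Ref. [2]). Conditions for bounded multipliers in infinite dimensions were given by Jourani (Ref. [3]) and, for vector problems, by Durea, Dutta and Tammer (Ref. [4]).

Li and Zhang (Ref. [5]) proved a multiobjective version in terms of upper convexificators (Ref. [6]), which can be much smaller than the Clarke and Michel-Penot subdifferentials. Their functions are locally Lipschitz, their convexificators are bounded, and the constraint set is approximated by a closed convex cone $K$. In their Theorem 2.1, $K$ lies in the contingent cone and all the convexificators are semiregular. In their Theorem 3.1, $K$ lies in the adjacent cone and one convexificator may fail to be semiregular. Their examples show that semiregularity cannot simply be omitted.

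Later work treats strong Kuhn-Tucker conditions (Ref. [7]), equality constraints (Ref. [8]), convex feasible sets (Ref. [9]), modified Dini derivatives (Ref. [10]) and lower Hadamard derivatives (Ref. [11]). As far as we know, multiplier rules of this kind control the upper Dini derivatives of all the functions but at most one, unless the required tangency is postulated through a condition of Abadie or Guignard type. Unbounded approximations were treated by Luc (Ref. [12]), whose rule involves recession terms.

In this paper, any number of the convexificators may be unbounded and fail to be semiregular, and $K$ need only lie in the contingent cone. The results are as follows.

* Under a synchronization condition (SC), the multiplier set at a locally weak efficient solution is nonempty and bounded if and only if a qualification (CQ\*) holds (Theorem 2.1). No continuity is assumed. Multipliers are defined with closed convex hulls. For bounded convexificators, the multipliers and the qualification reduce to those of Ref. [5].
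* For bounded convexificators and functions that are calm from below, (SC) is the weakest hypothesis that gives the multiplier rule for all sublinear perturbations of the problem (Theorem 2.2).
* For locally Lipschitz data, (SC) holds if the defects of the convexificators and of $K$ sum to less than one. It also holds for arbitrary upper convexificators of self-similar data with rationally independent frequencies (Theorem 3.1). This theorem contains both theorems of Ref. [5].
* The threshold one is sharp however the defects are distributed, and every rational relation among the frequencies admits a counterexample (Theorem 3.2).

Several of our tools are classical. The steps in (CQ\*) follow the facial reduction of Borwein and Wolkowicz (Ref. [13]). Common step sizes for several functions underlie the set-valued Dini derivative of a vector map (see Ref. [14]). Discarding step sizes of small density is the idea behind approximate and preponderant derivatives (see Ref. [15]). We also use Lipschitz regularization by infimal convolution (Ref. [16]) and Weyl's equidistribution theory (Ref. [17]).

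We now fix the notation. The closed unit ball of $\mathbb R^n$ is $\mathbb B$, and $d_S$ is the distance function of a set $S$. The support function and the polar cone of $C\subseteq\mathbb R^n$ are

$$\sigma(C,v)=\sup_{\xi\in C}\langle \xi,v\rangle,\qquad C^-=\{v\mid \sigma(C,v)\le0\},$$

with $\sigma(\emptyset,v)=-\infty$. We write step sizes as $t=e^{-s}$. For an extended real-valued function $\varphi$ that is finite at the reference point $x$, put

$$\Delta\varphi(s,v)=e^{s}\,[\varphi(x+e^{-s}v)-\varphi(x)].$$

The Dini derivatives $\varphi^-(x;v)$ and $\varphi^+(x;v)$ are the lower and upper limits of $\Delta\varphi(s,v)$ as $s\to\infty$.

**Definition 1.1** A closed set $\partial^*\varphi(x)$ is an *upper convexificator* of $\varphi$ at $x$ if $\varphi^-(x;v)\le\sigma(\partial^*\varphi(x),v)$ for all $v$. It is *semiregular* if the same inequality holds for $\varphi^+(x;v)$.

Taking $v=0$ shows that an upper convexificator is nonempty. The contingent and adjacent cones to $S$ at $x\in S$ are

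$$T(S,x)=\{v\mid d_S^-(x;v)=0\},\qquad A(S,x)=\{v\mid d_S^+(x;v)=0\}.$$

If $K$ is a closed convex cone, then $\sigma(K^-,\cdot)$ equals $0$ on $K$ and $+\infty$ elsewhere. Hence $K\subseteq T(S,x)$ means that $K^-$ is an upper convexificator of $d_S$ at $x$, and $K\subseteq A(S,x)$ means that it is a semiregular one.

## 2 Existence and Boundedness

Let $p,q\ge1$, let $S\subseteq\mathbb R^n$ be arbitrary, and consider the problem

$$\text{(P)}\qquad \text{Min }(f_1(y),\dots,f_p(y))\quad\text{s.t.}\quad g_j(y)\le0\ \ (j=1,\dots,q),\quad y\in S,$$

with extended real-valued functions. A feasible point $x$ is a *locally weak efficient solution* if no feasible $y$ near $x$ satisfies $f_i(y)<f_i(x)$ for all $i$.

Throughout, $x$ is feasible and the $f_i(x)$ are finite. As in Ref. [5], we take $g_j(x)=0$ for all $j$, since inactive constraints that are upper semicontinuous at $x$ play no role. Put $m=p+q$ and

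$$(\varphi_1,\dots,\varphi_m)=(f_1,\dots,f_p,g_1,\dots,g_q).$$

Fix upper convexificators $\partial^*\varphi_l(x)$ and a closed convex cone $K$, and set

$$C_l=\operatorname{cl}\operatorname{co}\partial^*\varphi_l(x),\qquad F=\operatorname{co}\bigcup_{i=1}^pC_i,\qquad G=\operatorname{co}\bigcup_{j=1}^qC_{p+j}.$$

The multiplier set $\Lambda(K,x)$ consists of all $(\alpha,\beta)\in\mathbb R^p_+\times\mathbb R^q_+$ such that

$$\sum_i\alpha_i=1,\qquad 0\in\sum_i\alpha_iC_i+\sum_j\beta_jC_{p+j}+K^-.$$

For bounded convexificators the closure in $C_l$ is redundant, and this is the multiplier set of Ref. [5]. Stated relative to $K$, the qualification used there is

**(CQ)** There is $v\in K$ with $\langle\eta,v\rangle<0$ for all $\eta\in\bigcup_j\partial^*g_j(x)$.

For unbounded convexificators, (CQ) is neither necessary nor sufficient for $\Lambda(K,x)$ to be nonempty and bounded (Example 2.1). We replace it with the following condition.

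**(CQ\*)** There are vectors $v_1,\dots,v_r$ such that, with $V_1=\mathbb R^n$ and $V_{k+1}=V_k\cap v_k^\perp$,

$$\sigma\big((F\cup G\cup K^-)\cap V_k,\,v_k\big)\le0\tag{1}$$

for $1\le k<r$, and

$$\sigma(F\cap V_r,v_r)<+\infty,\qquad\sigma(G\cap V_r,v_r)<0,\qquad\sigma(K^-\cap V_r,v_r)\le0.\tag{2}$$

In place of semiregularity we use a synchronization condition. Checkable criteria for it are given in Section 3.

**(SC)** There are nonempty compact convex sets $P_l\subseteq C_l$ such that, for each $v\in K$, some sequences $s_k\to\infty$ and $u_k\to v$ satisfy

$$x+e^{-s_k}u_k\in S,\qquad\limsup_{k\to\infty}\Delta\varphi_l(s_k,u_k)\le\sigma(P_l,v)\quad(l=1,\dots,m).\tag{3}$$

**Theorem 2.1** *Let $x$ be a locally weak efficient solution of (P).*

(a) *If (SC) and (CQ\*) hold, then $\Lambda(K,x)$ is nonempty.*

(b) *If (CQ\*) holds, then $\Lambda(K,x)$ is bounded.*

(c) *If $\Lambda(K,x)$ is nonempty and bounded, then (CQ\*) holds with $r\le n+1$.*

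(d) *Suppose that the convexificators are bounded. Then (CQ\*) is equivalent to (CQ). If these hold and $\Lambda(K,x)\ne\emptyset$, then*

$$\max_{(\alpha,\beta)\in\Lambda(K,x)}\sum_j\beta_j=\inf\left\{\frac{\sigma(F,v)}{-\sigma(G,v)}\ \middle|\ v\in K,\ \sigma(G,v)<0\right\}.$$

*Proof* Since the $C_l$ are nonempty and convex,

$$\Gamma:=\Big\{\sum_j\beta_j\ \Big|\ (\alpha,\beta)\in\Lambda(K,x)\Big\}=\{b\ge0\mid0\in F+bG+K^-\}.$$

The set $\Lambda(K,x)$ is nonempty, or bounded, exactly when $\Gamma$ is. Consider a relation

$$a\xi+b\eta+\gamma=0,\qquad a,b\ge0,\quad\xi\in F,\quad\eta\in G,\quad\gamma\in K^-.\tag{4}$$

If $v_1,\dots,v_{k-1}$ satisfy (1), then

$$a\xi,\ b\eta,\ \gamma\in V_k.\tag{5}$$

Indeed, suppose that these three vectors lie in $V_i$ for some $i<k$. Their inner products with $v_i$ are nonpositive by (1) and sum to zero, so the vectors lie in $V_{i+1}$.

Under (CQ\*), a relation (4) with $a=0$ and $b=1$ would give $0=\langle\eta+\gamma,v_r\rangle<0$, by (5) and (2). Thus (CQ\*) implies

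$$0\notin G+K^-.\tag{6}$$

(a) The set $P=\operatorname{co}\bigcup_lP_l$ is compact, so $P+K^-$ is closed and convex. Suppose that it does not contain $0$. Strict separation gives $v$ with $\sigma(P,v)+\sigma(K^-,v)<0$. Then $v\in K$ and $\sigma(P_l,v)<0$ for every $l$.

By (3), the points $y_k=x+e^{-s_k}u_k$ lie in $S$, converge to $x$, and satisfy $\varphi_l(y_k)<\varphi_l(x)$ for all $l$ when $k$ is large. This contradicts local weak efficiency.

Hence $0\in P+K^-$, and (4) holds with $a+b=1$. By (6) we have $a>0$, so $b/a\in\Gamma$.

(b) Let $b\in\Gamma$ be positive, and take a relation (4) with $a=1$. By (5), $\xi,\eta,\gamma\in V_r$. Taking the inner product with $v_r$ and using (2), we obtain

$$b\le\frac{\sigma(F\cap V_r,v_r)}{-\sigma(G\cap V_r,v_r)}<+\infty.$$

(c) Fix $b_1>\sup\Gamma$. Suppose that nonzero vectors $v_i\in V_i$ satisfying (1) have been chosen for $i<k$. Since $\Gamma\neq\emptyset$, (5) shows that $F\cap V_k\ne\emptyset$.

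If $G\cap V_k=\emptyset$, then (2) holds with $r=k$ and $v_r=0$. Otherwise,

$$W=(F\cap V_k)+\bigcup_{b\ge b_1}b\,(G\cap V_k)+(K^-\cap V_k)$$

is a nonempty convex subset of $V_k$ that does not contain $0$. Separation within $V_k$ gives a nonzero $v_k\in V_k$ such that

$$\sigma(F\cap V_k,v_k)+b\,\sigma(G\cap V_k,v_k)+\sigma(K^-\cap V_k,v_k)\le0\qquad\text{for all }b\ge b_1.$$

None of the three support values is $-\infty$, so all are finite. The third is $0$, because $K^-\cap V_k$ is a cone. Letting $b\to\infty$ shows that the second is nonpositive.

If the second value is negative, then (2) holds with $r=k$. If it is zero, then the first is nonpositive, so (1) holds and we continue with $V_{k+1}$. Each continuation lowers the dimension by one, so the process stops with $r\le n+1$.

(d) Now $F$ and $G$ are compact, so (CQ) gives (CQ\*) with $r=1$. Conversely, (6) and strict separation give (CQ).

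The formula is an instance of convex duality. Since $F+bG+K^-$ is closed and convex, a number $b\ge0$ belongs to $\Gamma$ if and only if

$$\sigma(F,v)+b\,\sigma(G,v)\ge0\qquad\text{for all }v\in K.\tag{7}$$

Let $b^*$ be the infimum in the statement. By (7), every $b\in\Gamma$ satisfies $b\le b^*$. The number $b^*$ satisfies the inequality in (7) when $\sigma(G,v)<0$, by its definition. It also does so when $\sigma(G,v)\ge0$, because some $b\le b^*$ does. Hence $b^*=\max\Gamma$. □

We next show that (SC) cannot be weakened. A *sublinear perturbation* of (P) replaces each $\varphi_l$ by

$$\tilde\varphi_l(y)=\varphi_l(y)+h_l(y-x),$$

where $h_l:\mathbb R^n\to\mathbb R$ is sublinear, and leaves $S$ and $K$ unchanged. We equip $\tilde\varphi_l$ with the upper convexificator $C_l+\partial h_l(0)$, whose support function is $\sigma(C_l,\cdot)+h_l$. Such perturbations preserve the Lipschitz, boundedness and semiregularity hypotheses of Ref. [5].

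**Theorem 2.2** *Let $x$ be feasible and let the convexificators be bounded. Suppose that the functions are calm from below, that is, $\varphi_l(y)\ge\varphi_l(x)-L|y-x|$ for some $L\ge0$, all $l$ and all $y$ near $x$. The following are equivalent.*

(a) *(SC) holds.*

(b) *Every sublinear perturbation of (P) for which $x$ is a locally weak efficient solution and (CQ) holds has a nonempty multiplier set.*

*Proof* Since the $C_l$ are compact, (SC) holds if and only if it holds with $P_l=C_l$. Moreover, $\Delta\tilde\varphi_l(s,u)=\Delta\varphi_l(s,u)+h_l(u)$, and $h_l$ is continuous. Thus (SC) passes to every sublinear perturbation, and (a) implies (b) by Theorem 2.1.

Suppose that (SC) fails. Then some $v\in K$ admits no sequences satisfying (3) with $P_l=C_l$. This $v$ is nonzero, since $u_k=0$ works for $v=0$. By homogeneity we may take $|v|=1$. Put $c_l=\sigma(C_l,v)$. There is $\varepsilon\in(0,1)$ such that

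$$\max_l\,[\varphi_l(x+tu)-\varphi_l(x)-tc_l]>\varepsilon t\tag{8}$$

whenever $0<t<\varepsilon$, $|u-v|<\varepsilon$ and $x+tu\in S$. Otherwise, letting $\varepsilon\downarrow0$ would produce sequences as in (3).

Choose $M>(1+1/\varepsilon)(L+1+\max_l|c_l|)$ and define the sublinear functions

$$h_l(u)=-(c_l+\varepsilon/2)\langle v,u\rangle+M\,d_{\mathbb R_+v}(u).$$

Every perturbed convexificator has support value $-\varepsilon/2$ at $v\in K$. Hence the perturbed problem satisfies (CQ) and has no multiplier.

It remains to show that $x$ is a locally weak efficient solution of this problem. Let $y\in S\setminus\{x\}$ be close to $x$. Write $y-x=tv+w$, where $tv$ is the projection of $y-x$ onto $\mathbb R_+v$.

If $|w|<\varepsilon t$, then $t=\langle v,y-x\rangle>0$. Applying (8) with $u=v+w/t$ gives $\tilde\varphi_l(y)-\tilde\varphi_l(x)>\varepsilon t/2$ for some $l$.

If $|w|\ge\varepsilon t$, then $0<|y-x|\le(1+1/\varepsilon)|w|$. For every $l$, therefore,

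$$\tilde\varphi_l(y)-\tilde\varphi_l(x)\ge M|w|-(L+1+|c_l|)\,|y-x|>0.$$

In both cases $y$ violates a constraint or increases an objective. Thus (b) fails. □

The following example explains the form of (CQ\*) and the closure in the definition of $C_l$.

**Example 2.1** Let $x=0$ and $S=K=\mathbb R^n$. In each case the functions are linear, $x$ is a minimizer, and all the convexificators are semiregular. Those not specified consist of the gradient alone.

(a) Take $n=1$, $f(y)=y$, $g(y)=-y$ and $\partial^*f(0)=[1,\infty)$. Then (CQ) holds, but $\Lambda(K,0)=\{1\}\times[1,\infty)$ is unbounded.

(b) Take $n=2$, $f(y)=-y_2$, $g_1(y)=y_2$, $g_2(y)=y_1-y_2$ and

$$\partial^*g_2(0)=\{\eta\mid\eta_1>0,\ \eta_1\eta_2\le-1\}.$$

Then $\Lambda(K,0)=\{(1,1,0)\}$. A direction satisfying (CQ) would have a negative second coordinate, and hence a positive inner product with $(\varepsilon,-1/\varepsilon)$ for small $\varepsilon>0$. So (CQ) fails. However, (CQ\*) holds with $v_1=(-1,0)$ and $v_2=(0,-1)$.

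(c) Take $n=2$, $f=0$, $g(y)=y_1$ and $\partial^*f(0)=\{\xi\mid\xi_2\ge(1+\xi_1^2)^{-1}\}$. Then (CQ) holds and $(1,0)\in\Lambda(K,0)$. Every point of $\operatorname{co}\partial^*f(0)$ has a positive second coordinate, so there would be no multiplier without the closure.

## 3 Existence and Boundedness under Density and Nonresonance Conditions

In this section the functions are locally Lipschitz at $x$, and $K\subseteq T(S,x)$. All the notions involved are local. We may therefore modify the functions outside a ball about $x$ and assume that they are Lipschitz on $\mathbb R^n$.

We treat the set constraint as one more pair of a function and an upper convexificator, namely

$$\varphi_0=d_S,\qquad C_0=K^-.$$

For a Lipschitz function $\varphi$, a closed set $C$, a direction $v$ and $\varepsilon>0$, define the exceptional set

$$E(\varphi,C,v,\varepsilon)=\{s\ge0\mid\Delta\varphi(s,v)>\sigma(C,v)+\varepsilon\}.$$

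The set $C$ is an upper convexificator exactly when every exceptional set has an unbounded complement in $[0,\infty)$. It is semiregular exactly when every exceptional set is bounded. The next definition measures the range between these two properties. We write $\mu$ for Lebesgue measure.

**Definition 3.1** The *defect* of an upper convexificator $C$ of $\varphi$ at $x$ is

$$\theta(\varphi,C)=\sup_{v\in\mathbb R^n,\ \varepsilon>0}\ \limsup_{R\to\infty}\frac{\mu\big(E(\varphi,C,v,\varepsilon)\cap[0,R]\big)}{R}\in[0,1].$$

In terms of the step size $t=e^{-s}$, the upper limit is an upper logarithmic density. Semiregular convexificators have defect zero. We put $\theta_l=\theta(\varphi_l,C_l)$ for $l=0,\dots,m$.

**Definition 3.2** A Lipschitz function $\varphi$ is *self-similar at $x$ with frequency $\omega>0$* if the sequence $\Delta\varphi(k/\omega,v)$, $k=1,2,\dots$, converges for every $v$.

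This requires directional derivatives only along one geometric sequence of step sizes. For instance, $|y|\sin\ln|y|$ has frequency $1/(2\pi)$ at $0$. The distance function of the middle-third Cantor set has frequency $1/\ln3$ at $0$.

The following lemma disposes of unbounded convexificators.

**Lemma 3.1** *Let $\varphi$ be Lipschitz with constant $L$, and let $C$ be a closed convex upper convexificator of $\varphi$ at $x$. Then $\varphi$ has a compact convex upper convexificator $P\subseteq C\cap L\mathbb B$ with $\theta(\varphi,P)\le\theta(\varphi,C)$. If $C$ is semiregular, so is $P$.*

*Proof* Put $\psi(v)=\inf_u[\sigma(C,u)+L|v-u|]$. For every $u$,

$$-L|v|\le\varphi^-(x;v)\le\varphi^-(x;u)+L|v-u|\le\sigma(C,u)+L|v-u|.$$

Also, $\psi\le L|\cdot|$ and $\psi\le\sigma(C,\cdot)$. Thus $\psi$ is finite, and it is sublinear as an infimal convolution of sublinear functions. It is therefore the support function of a nonempty compact convex set $P\subseteq C\cap L\mathbb B$.

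Given $v$ and $\varepsilon>0$, choose $u$ with $\sigma(C,u)+L|v-u|\le\psi(v)+\varepsilon$. Since $\Delta\varphi(s,v)\le\Delta\varphi(s,u)+L|v-u|$, we have

$$E(\varphi,P,v,2\varepsilon)\subseteq E(\varphi,C,u,\varepsilon).$$

All the remaining assertions follow from this inclusion. □

In the next theorem, $Q$ denotes a nonempty subset of $\{0,\dots,m\}$, possibly the whole set.

**Theorem 3.1** *Let $x$ be a locally weak efficient solution of (P). Let the $f_i$ and $g_j$ be locally Lipschitz at $x$, with upper convexificators that may be unbounded, and let $K\subseteq T(S,x)$ be a closed convex cone. Assume one of the following.*

(i) *At most one of $C_0,\dots,C_m$ is not semiregular.*

(ii) *$\theta_0+\theta_1+\dots+\theta_m<1$.*

(iii) *The functions $\varphi_l$, $l\in Q$, are self-similar at $x$ with frequencies $\omega_l$ that are linearly independent over the rationals, and $\theta_l=0$ for $l\notin Q$.*

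(iv) *The pairs $(\varphi_l,C_l)$, $l\notin Q$, taken alone, satisfy (i) or (ii). The functions $\varphi_l$, $l\in Q$, are self-similar at $x$, and their frequency vector lies outside a certain Lebesgue null set $Z\subseteq(0,\infty)^Q$. This set depends only on $K$ and on the pairs with $l\notin Q$.*

*Then (SC) holds, and $\Lambda(K,x)$ is nonempty and bounded if and only if (CQ\*) holds. For bounded convexificators, (CQ\*) may be replaced by (CQ).*

Theorems 2.1 and 3.1 of Ref. [5] correspond to case (i) with $C_1,\dots,C_m$ bounded. Cases (iii) and (iv) place no restriction on the upper convexificators indexed by $Q$.

*Proof* Apply Lemma 3.1 to each pair $(\varphi_l,C_l)$, with its own Lipschitz constant, to obtain $P_l$. Let $L$ be the largest of these constants, and write $E_l(v,\varepsilon)=E(\varphi_l,P_l,v,\varepsilon)$. It suffices to prove that

$$[0,\infty)\setminus\bigcup_{l=0}^mE_l(v,\varepsilon)\quad\text{is unbounded for all }v\in K,\ \varepsilon>0.\tag{9}$$

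Indeed, given (9) and $v\in K$, choose $s_k\ge k$ outside every $E_l(v,1/k)$. Since $P_0\subseteq K^-$, we have $d_S(x+e^{-s_k}v)\le e^{-s_k}/k$. Hence there is $u_k$ with $|u_k-v|\le2/k$ and $x+e^{-s_k}u_k\in S$. Moreover,

$$\Delta\varphi_l(s_k,u_k)\le\sigma(P_l,v)+(1+2L)/k\qquad(l=1,\dots,m).$$

This gives (SC), and Theorem 2.1 gives the other conclusions.

*Cases (i) and (ii).* In case (i), all the sets $E_l(v,\varepsilon)$ but at most one are bounded, and each has an unbounded complement. In case (ii), their union has upper density at most $\sum_l\theta_l<1$. In both cases (9) follows.

*Preparation for cases (iii) and (iv).* Fix $v$, $\varepsilon$ and $l\in Q$. The functions $\Delta\varphi_l(k/\omega_l,\cdot)$ are $L$-Lipschitz and converge pointwise, so they converge uniformly on compact sets. By the identity

$$\Delta\varphi_l(s+k/\omega_l,v)=e^s\,\Delta\varphi_l(k/\omega_l,e^{-s}v),$$

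the left side converges as $k\to\infty$, locally uniformly in $s$. Its limit is continuous and has period $1/\omega_l$. Thus there is a continuous function $H_l$ on $\mathbb R/\mathbb Z$ such that

$$\Delta\varphi_l(s,v)=H_l(\omega_ls)+o(1)\qquad(s\to\infty).$$

In particular, $\min H_l=\varphi_l^-(x;v)\le\sigma(P_l,v)$. So $H_l<\sigma(P_l,v)+\varepsilon/2$ on some nonempty open arc $U_l$ with rational endpoints.

Put $\omega=(\omega_l)_{l\in Q}$ and $U=\prod_{l\in Q}U_l$. We call such a product a rational box, and we read $s\omega$ modulo $1$. For all sufficiently large $s$,

$$s\omega\in U\quad\Longrightarrow\quad s\notin\bigcup_{l\in Q}E_l(v,\varepsilon).\tag{10}$$

*Case (iii).* The Kronecker-Weyl theorem (Ref. [17]) states that, if the coordinates of $\omega$ are rationally independent, then

$$R^{-1}\mu\{s\in[0,R]\mid s\omega\in U\}\to\mu(U)\qquad(R\to\infty)$$

for every box $U$ in the torus. Here $\mu(U)>0$, while $\bigcup_{l\notin Q}E_l(v,\varepsilon)$ has density zero. Together with (10), this gives (9).

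*Case (iv).* Let $K_0$ be a countable dense subset of $K$. By the argument for (i) and (ii), for each $v\in K_0$ we can fix a sequence $s_k\to\infty$ with

$$s_k\notin E_l(v,1/k)\qquad\text{for all }l\notin Q.$$

For a rational box $U$, let $Y(v,U)$ be the set of $\omega\in(0,\infty)^Q$ such that $s_k\omega\in U$ for infinitely many $k$. We show that this set has full measure, which is a weak form of Weyl's metric theorem.

The set $\{\omega\in\mathbb R^Q\mid s_k\omega\in U\}$ has period $1/s_k$ in each coordinate and fills the fraction $\mu(U)$ of each period cell. For a fixed cube $W\subseteq(0,\infty)^Q$, the measure of its intersection with $W$ therefore tends to $\mu(U)\mu(W)$. By the reverse Fatou lemma,

$$\mu(Y(v,U)\cap W)\ge\mu(U)\mu(W).$$

Hence $(0,\infty)^Q\setminus Y(v,U)$ has no point of density one, and it is null by the Lebesgue density theorem.

Let $Z$ be the union of these countably many null sets. Its construction does not involve the pairs indexed by $Q$. If $\omega\notin Z$, then (10) gives (9) for every $v\in K_0$. Finally, $\Delta\varphi_l(s,\cdot)$ and $\sigma(P_l,\cdot)$ are $L$-Lipschitz, so

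$$E_l(v',\varepsilon+2L|v'-v|)\subseteq E_l(v,\varepsilon).$$

This extends (9) from $K_0$ to $K$. □

We now show that conditions (ii) and (iii) are sharp. At total defect one, or under any rational relation among the frequencies, efficiency imposes no restriction at all on bounded convexificators.

**Theorem 3.2** *Let $n,p,q\ge1$. Let $C_1,\dots,C_m\subseteq\mathbb R^n$ be any nonempty compact convex sets, and let $K\ne\{0\}$ be any closed convex cone. Prescribe either*

(a) *numbers $\tau_0,\dots,\tau_m\ge0$ with sum $1$, or*

(b) *a set $Q\subseteq\{0,\dots,m\}$ and rationally dependent numbers $\omega_l>0$, $l\in Q$.*

*Then there is a problem (P), with Lipschitz functions and closed $S$, for which $x=0$ is a locally weak efficient solution and*

$$T(S,0)=K,\qquad\varphi_l^-(0;\cdot)=\sigma(C_l,\cdot)\quad(l=1,\dots,m).$$

*In case (a), $\theta_l\le\tau_l$ for $l=0,\dots,m$. In case (b), $\varphi_l$ is self-similar with frequency $\omega_l$ for $l\in Q$, and $C_l$ is semiregular for $l\notin Q$.*

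*In particular, if $C_1=\dots=C_m=\{-v\}$ with $v\in K\setminus\{0\}$, then (CQ) holds and $\Lambda(K,0)=\emptyset$.*

*Proof* In each case we shall choose $\delta>0$ and closed sets $D_0,\dots,D_m\subseteq\mathbb R$ that cover $[0,\infty)$, such that each set $\{s\ge0\mid d_{D_l}(s)\ge\delta\}$ is unbounded. Empty sets are allowed, with $d_\emptyset=+\infty$.

Given these, put $\chi_l=\max\{0,1-d_{D_l}/\delta\}$, and choose $M>\max\{|\xi|\mid\xi\in C_1\cup\dots\cup C_m\}$. For $l\ge1$, define $\varphi_l(0)=0$ and

$$\varphi_l(y)=\sigma(C_l,y)+M|y|\,\chi_l(-\ln|y|)\qquad(y\ne0).$$

Let

$$S=\{0\}\cup\{y\in K\setminus\{0\}\mid\chi_0(-\ln|y|)\le1/2\}.$$

The set $S$ is closed. The functions are Lipschitz, because $t\mapsto t\chi_l(-\ln t)$ has Lipschitz constant at most $1+1/\delta$. For $v\ne0$ and $l\ge1$,

$$\Delta\varphi_l(s,v)=\sigma(C_l,v)+M|v|\,\chi_l(s-\ln|v|).$$

For $v\in K\setminus\{0\}$, we have $e^{-s}v\in S$ whenever $\chi_0(s-\ln|v|)=0$. Each $\chi_l$ has arbitrarily large zeros, and $S\subseteq K$. The formulas for $\varphi_l^-$ and $T(S,0)$ follow. We also obtain

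$$E(\varphi_l,C_l,v,\varepsilon)\subseteq\ln|v|+\{s\mid d_{D_l}(s)<\delta\}\qquad(v\ne0,\ l=0,\dots,m).\tag{11}$$

Let $y\in S$ with $0<|y|\le1$. Then $-\ln|y|\notin D_0$, so $-\ln|y|\in D_l$ for some $l\ge1$. For this index,

$$\varphi_l(y)=\sigma(C_l,y)+M|y|>0.$$

Hence $0$ is a locally weak efficient solution. It remains to choose the sets $D_l$.

(a) Divide $[0,\infty)$ into consecutive closed intervals, arranged in rounds $k=1,2,\dots$. Round $k$ contains one interval of length $\tau_lk+2$ for each $l=0,\dots,m$. Let $D_l$ be the union of the intervals with index $l$, and take $\delta=1$. The midpoint of any interval with another index is at distance at least $1$ from $D_l$.

If $R$ lies in round $k$, then $R=k^2/2+O(k)$. The $1$-neighborhood of $D_l$ meets $[0,R]$ in a set of measure at most $\tau_lk^2/2+O(k)$. By (11), $\theta_l\le\tau_l$.

(b) Take integers $k_l$, not all zero, with $\sum_{l\in Q}k_l\omega_l=0$. Choose real numbers $a_l$ with $\sum k_la_l=1/2$, and put $\kappa=1/(4\sum|k_l|)$. Define

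$$D_l=\{s\mid d_{\mathbb Z}(\omega_ls-a_l)\ge\kappa\}\quad(l\in Q),\qquad D_l=\emptyset\quad(l\notin Q).$$

If some $s$ belonged to none of these sets, then $\sum k_l(\omega_ls-a_l)=-1/2$ would lie within $1/4$ of an integer. So the sets cover $\mathbb R$.

Take $\delta=\kappa/\max_{l\in Q}\omega_l$. For $l\in Q$, the points $(a_l+j)/\omega_l$, $j\in\mathbb Z$, are at distance at least $\delta$ from $D_l$.

For $l\in Q$, the function $\chi_l$ has period $1/\omega_l$. Hence $\varphi_l(\rho_ly)=\rho_l\varphi_l(y)$ with $\rho_l=e^{1/\omega_l}$, which gives self-similarity. When $l=0$, this identity follows from $\rho_0S=S$. For $l\notin Q$, (11) shows that $C_l$ is semiregular. □

In each of the two counterexamples of Ref. [5] (Examples 2.1 and 3.1 there), two of the data have the same frequency $1/(2\pi)$. Theorem 3.1(iii) shows that some such resonance is unavoidable in a counterexample with self-similar data.

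We close with remarks on the scope of the results. Conditions (i)–(iv) are sufficient for (SC), but they need not be necessary for an individual problem. The necessity of (SC) in Theorem 2.2 is proved only for bounded convexificators. Equality constraints enter only through $S$.

The last example shows that Theorem 3.1 cannot be recovered from Ref. [5] by a better choice of convexificators.

**Example 3.1** Let $n=p=1$, $q\ge2$, $S=K=\mathbb R$ and $x=0$. Define $g_j(0)=0$ and

$$g_j(y)=-y+2|y|\,\chi_j(-\ln|y|)\qquad(y\ne0),$$

where each $\chi_j:\mathbb R\to[0,1]$ is Lipschitz, periodic and onto. Then

$$g_j^-(0;v)=-v,\qquad g_j^+(0;v)=-v+2|v|.$$

Thus $\{-1\}$ is an upper convexificator of each $g_j$, and it is not semiregular. Its defect is the fraction of a period on which $\chi_j>0$.

Assume that these fractions sum to less than $1$, or that the reciprocals of the periods are rationally independent. For $q=2$, one may take $\chi_1(s)=\sin^2s$ and $\chi_2(s)=\sin^2(\sqrt2\,s)$. For a linear objective with its gradient as convexificator, condition (ii) or (iii) is satisfied, and (CQ) holds with $v=1$.

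For $f(y)=y$, the point $0$ is a minimizer, since every $y<0$ is infeasible. The multiplier set is the simplex

$$\Lambda(K,0)=\Big\{(1,\beta)\ \Big|\ \beta\in\mathbb R^q_+,\ \sum_j\beta_j=1\Big\}.$$

For $f(y)=-y$, the multiplier set is empty, so Theorem 3.1 shows that $0$ is not a local minimizer.

Any choice of convexificators admitted in Ref. [5] is semiregular for at least one $g_j$. This includes the Clarke and Michel-Penot subdifferentials. Since $g_j^+(0;1)=1$ and $g_j^+(0;-1)=3$, the convex hull of that convexificator contains $[-3,1]$. Consequently, for every cone $K$ and for both objectives, (CQ) fails and the multiplier set is nonempty and unbounded. No such choice bounds the multipliers for the first objective or excludes the point $0$ for the second.
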